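# Diversity-aware $k$-median with soft representation constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversity-aware $k$-median cannot be approximated when facility groups overlap. Thejaswi, Ordozgoiti and Gionis therefore proposed a relaxed objective, the $k$-median cost plus the penalty $\lambda\sum_i r_i/(|S\cap F_i|+1)$, and optimized it heuristically. We ask how well this objective can be approximated. For arbitrarily many overlapping groups, we give a randomized polynomial-time algorithm that opens exactly $k$ centers and loses a factor $2+1/e+\varepsilon\approx2.368$ on the cost and $\frac32(1-e^{-2})+\varepsilon\approx1.297$ on the penalty. The second factor is optimal. The same cost factor can be combined with the optimal factor $1-1/e$ for any monotone submodular measure of diversity. Our main tool is a simple rounding of the $k$-median linear program that preserves marginals, is negatively correlated, and has ratio $2+1/e$. The best earlier ratio we know for such a rounding is $3.25$, and we show that no ratio below $2$ is possible. We also prove that the original heuristic has locality gap exactly $5$.

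## 1 Introduction

Cluster centers often act as representatives of the data, so it matters which groups they come from. Thejaswi, Ordozgoiti and Gionis [20] modeled this by requiring at least $r_i$ centers from each facility group $F_i$. They showed that, for overlapping groups, even finding a feasible solution is NP-hard. As a remedy they moved the requirements into the objective, using a penalty with diminishing returns, and ran local search on the result. They gave no guarantee for this method, and we have found no later analysis of the objective.

Two scenarios show why the relaxed problem is of interest in itself.

**Committee selection:** Each candidate has a gender, a region and a profession. No committee may meet every quota at once, but a group's first seat should still count for more than its fifth.

**Summarization:** Selected articles should be close to the rest of a collection, and should also cover many sources and named entities. There may be far more groups than centers, so running times exponential in the number of groups are of no use.

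We ask whether softening the constraints removes the inapproximability, and whether having to cluster well makes diversity harder to approximate. We show that the relaxed problem has a small constant approximation factor. Moreover, the penalty can be approximated as well as if there were no clustering term at all. Table 1 lists the results.

**Table 1.** An overview of the results. Here $\rho=\frac32(1-e^{-2})$.

| Diversity term | Method | Cost factor | Diversity factor |
|---|---|---|---|
| Penalty of [20] | hardness | $1+2/e$ (known) | $\rho$ |
| Penalty of [20] | single-swap local optimum | $5$ (tight) | $25/6$ |
| Penalty of [20] | LP rounding | $2+1/e+\varepsilon$ | $\rho+\varepsilon$ |
| Monotone submodular reward | LP rounding | $2+1/e+\varepsilon$ | $1-1/e-\varepsilon$ |

The rounding is easy to describe. Clients are visited in random order. A client that has not yet been served holds a lottery among what remains of its fractional facilities. This lottery can hurt another client badly. However, for every two clients, the expected effects they have on each other sum to at most zero.

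We do not determine the best cost factor, which lies between $1+2/e$ and $2+1/e$.

Section 2 reviews earlier work, and Section 3 defines the problem and proves hardness. Section 4 presents the rounding, Section 5 the algorithms, and Section 6 concludes.

## 2 Related work

With hard constraints and disjoint groups, the problem of [20] is handled through matroid median, which has a $(7.081+\varepsilon)$-approximation [15]. With overlapping groups, a factor $1+2/e+\varepsilon$ is achievable in time exponential in $k$ and in the number of groups [18, 19].

For plain $k$-median, the factor $2+\varepsilon$ [6, 11] was recently improved in [5, 7], and a preprint [17] reaches the hardness threshold $1+2/e$ of [14]. These results do not control a nonlinear function of the centers, and preserving marginals is not enough. For example, the basic rounding of [6], on which [7, 17] build, closes the facilities that rely on a facility when it selects that facility. Take a star with an open hub and many light leaves of total mass $x$. In the limit, the number $N$ of opened leaves is geometric, so $\mathbb E[1/(N+1)]=\ln(1+x)/x$. This exceeds $1/(x+1)$ by an unbounded factor.

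The closest work is the dependent rounding of Charikar and Li [9], which is negatively correlated and has ratio $3.25$. Known techniques would therefore suggest the cost factor $3.25$ for our problem. A variant in [7] does better for clients whose fractional distances are nearly equal.

We borrow several ideas. Lotteries over a client's fractional facilities come from Chudak and Shmoys [10], and random client orders are used in [1]. Potentials that combine a surviving assignment with a backup distance come from [6], and a mass-dependent coefficient appears in [17]. The second case in Section 5.3 adapts arguments of Awasthi, Blum and Sheffet [3] and of Li and Svensson [16]. The constant $\rho$ is a minimization analogue of the Poisson concavity ratio [4].

## 3 Problem statement and complexity

We are given a nonempty set $C$ of clients and a set $\mathcal F$ of facilities in a metric $d$, where distinct points may be co-located. Let $n=|C|+|\mathcal F|$. We are also given an integer $1\le k\le|\mathcal F|$ and groups $F_1,\dots,F_t\subseteq\mathcal F$, with $t\ge1$ and weights $w_i=\lambda r_i>0$. Define

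$$\mathrm{cost}(S)=\sum_{j\in C}d(j,S),\qquad \mathrm{pen}(S)=\sum_{i=1}^t\frac{w_i}{|S\cap F_i|+1}.$$

The *relaxed problem* [20, Eq. (2)] asks for $k$ facilities minimizing $\mathrm{cost}(S)+\mathrm{pen}(S)$. An *$(\alpha,\beta)$-approximation* returns a set $S$ of $k$ facilities such that

$$\mathrm{cost}(S)+\mathrm{pen}(S)\le\alpha\,\mathrm{cost}(O)+\beta\,\mathrm{pen}(O)$$

for every set $O$ of $k$ facilities. Randomized algorithms must succeed with probability at least $1-2^{-n}$. Throughout,

$$\gamma=2+\frac1e,\qquad \psi(x)=\int_0^1e^{-xv}\,dv=\frac{1-e^{-x}}x,\qquad\rho=3\psi(2).$$

We write $A+s$ and $A-s$ for adding and removing an element. A set function $g$ is *supermodular* if $g(A+s)-g(A)$ is nondecreasing in $A\not\ni s$. Both $\mathrm{pen}$ and, on nonempty sets, $\mathrm{cost}$ are nonincreasing and supermodular.

### 3.1 Hardness of approximation

With one group $F_1=\mathcal F$ of tiny weight, the problem is $k$-median. Hence $\alpha<1+2/e$ is NP-hard [14, 17]. For the penalty we use the following form of the hardness of maximum coverage.

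**Coverage gap** (Feige, Lovász and Tetali [12]). For every $\delta>0$, given a set system on a universe $\mathcal U$ and an integer $\kappa$, it is NP-hard to distinguish two cases:

- *Yes:* some $\kappa$ sets cover $\mathcal U$.
- *No:* for each $a\le2\kappa$, any $a$ sets leave at least a fraction $(1-1/\kappa)^a-\delta$ of $\mathcal U$ uncovered.

**Theorem 1.** *For all constants $\alpha$ and $\beta<\rho$, it is NP-hard to compute an $(\alpha,\beta)$-approximation, even with a single client.*

*Proof.* Bounded values of $\kappa$ can be handled by enumeration. So assume $(1-1/\kappa)^{2\kappa v}\ge e^{-2v}-\delta$ for all $v\in[0,1]$.

The facilities are two disjoint copies of the sets, all at distance $1$ from the client, and $k=2\kappa$. For each $(u_1,u_2)\in\mathcal U^2$ we create a group of weight $\omega/|\mathcal U|^2$. It consists of the first-copy sets containing $u_1$ and the second-copy sets containing $u_2$. In the yes case, a cover in each copy gives $\mathrm{pen}\le\omega/3$.

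In the no case, suppose that $S$ has $a_c$ sets from copy $c$, and that $N_c(u)$ of them contain $u$. Keep each of these sets independently with probability $v$. The expected uncovered fraction in copy $c$ is, by Jensen's inequality,

$$\frac1{|\mathcal U|}\sum_u(1-v)^{N_c(u)}\ge(1-1/\kappa)^{va_c}-\delta .$$

Since $1/(N+1)=\int_0^1(1-v)^N\,dv$ and $a_1+a_2=2\kappa$, we get

$$\mathrm{pen}(S)/\omega\ge\int_0^1(1-1/\kappa)^{2\kappa v}\,dv-2\delta\ge\rho/3-3\delta .$$

The cost is always $1$. Taking $\delta$ small and $\omega$ large proves the claim. ∎

## 4 Rounding by lotteries

A *fractional solution* $(y,z)$ satisfies $0\le z_{js}\le y_s\le1$ and $\sum_s z_{js}=1$ for every client $j$. Its cost is $L(z)=\sum_{j,s}z_{js}d(j,s)$. Let $R(y)$ contain each facility $s$ independently with probability $y_s$. Write $\bar g(y)=\mathbb E\,g(R(y))$ and $y(U)=\sum_{s\in U}y_s$.

**Theorem 2.** *Given a fractional solution, one can sample in polynomial time a nonempty set $S\subseteq\mathcal F$ such that*

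1. *$\Pr[s\in S]=y_s$ for every facility $s$;*
2. *$\mathbb E\,g(S)\le\bar g(y)$ for every supermodular $g$;*
3. *$\mathbb E\,\mathrm{cost}(S)\le(2+1/e)\,L(z)$.*

Property 2 includes negative correlation, because the indicators of $A\subseteq S$ and of $A\cap S=\emptyset$ are supermodular in $S$.

### 4.1 Lotteries

A *lottery* is given by stakes $0\le\sigma_s\le y_s$ with $\sum_s\sigma_s\le1$. It has at most one winner, and facility $s$ wins with probability $\sigma_s$. The winner's coordinate becomes $1$. Every other coordinate becomes

$$y'_s=\frac{y_s-\sigma_s}{1-\sigma_s},$$

where $y'_s=1$ if $\sigma_s=1$. Note that $y_s-\sigma_s\le y'_s\le y_s$, and that a coordinate equal to $1$ never changes.

**Lemma 1.** *If $g$ is supermodular, a lottery does not increase $\bar g(y)$ in expectation.*

*Proof.* Let $A=R(y')$ and $I=R(\sigma)$ be independent. Then $A\cup I$ is distributed as $R(y)$. By supermodularity,

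$$g(A\cup I)\ge g(A)+\sum_{s\in I}\big(g(A+s)-g(A)\big).$$

The right side has the same expectation as $\bar g$ after the lottery. ∎

A *lottery process* holds finitely many adaptively chosen lotteries. It then finishes by holding, for each $s$ in turn, a lottery with the single stake $y_s$, and returns $S=\{s:y_s=1\}$. The finishing step samples $R(y)$ for the current $y$.

By Lemma 1, every lottery process has property 2. Applying this to the indicator of $s\in S$ and to its negative gives property 1. Both properties also hold conditionally on any intermediate state.

The next lemma will control the number of centers.

**Lemma 2.** *Partition $\mathcal F$ into $k$ cells, some possibly empty. Suppose a lottery process starts with $y(\mathcal F)\le k$, and let $\nu$ be the number of cells that its output $S$ misses. Then $\mathrm{Var}\,|S|\le4\,\mathbb E\nu$.*

*Proof.* For a cell $U$ let $N=|S\cap U|$. We claim that

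$$\mathrm{Var}\,N\le\Pr[N=0]+3\,\mathbb E(N-1)_+ .\tag{1}$$

If $y(U)\ge2$, negative correlation gives $\mathrm{Var}\,N\le y(U)\le2\,\mathbb E(N-1)_+$.

Otherwise, condition on the state just after the first win in $U$. Such a win occurs exactly when $N\ge1$. The other coordinates in $U$ have not increased, so $N-1$ has some conditional mean $\eta\le2$. By negative correlation its conditional second moment is at most $\eta+\eta^2\le3\eta$. Together with $\mathrm{Var}\,N\le\mathbb E(N-1)^2$, this gives (1).

The counts of different cells have nonpositive covariance. Also, the sum of $(N-1)_+$ over all cells equals $|S|-k+\nu$, whose mean is at most $\mathbb E\nu$. Summing (1) completes the proof. ∎

### 4.2 The rounding algorithm

For each facility $s$, cut the interval $[0,y_s]$ at all the points $z_{js}$. Each resulting *piece* $p$ is located at $s$, and its *mass* $\mu_p$ is its length. Client $j$ *owns* the pieces inside $[0,z_{js}]$. Thus every client owns mass $1$, and a piece may have many owners. Initially all pieces are *live*.

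A client is *served* once one of its pieces has been drawn. It is *pending* if it is not served and still owns a live piece.

> 1. While some client is pending:
>    - (a) Choose a pending client uniformly at random, and let $T$ be its set of live pieces.
>    - (b) Draw at most one piece of $T$, taking $p$ with probability $\mu_p$. The facility of the drawn piece wins.
>    - (c) Update $y$ as in the lottery whose stake at $s$ is the mass of $T$ located at $s$. All pieces of $T$ die.
> 2. Perform the finishing step and return $S$.

The live mass at $s$ never exceeds $y_s$, since $y'_s\ge y_s-\sigma_s$. So the stakes are valid and this is a lottery process. Each client is chosen at most once. The first lottery has total stake $1$, so it has a winner. It remains to prove property 3.

### 4.3 The connection cost

Let $W$ be the set of facilities that have won so far. For a client $j$, let $T_j$ be its set of live pieces and $m_j$ their mass. Put

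$$V_j(X)=\sum_{p\in X}\mu_p\,d(j,p),\qquad B_j=(1-m_j)\,d(j,W),\qquad a(m)=2+e^{-m}.$$

We read $B_j$ as $0$ when $m_j=1$. If $m_j<1$, then $W\ne\emptyset$. The potential of $j$ is

$$\Phi_j=\begin{cases}a(m_j)\,V_j(T_j)+B_j&\text{if $j$ is not served,}\\ \mathbb E\,d(j,R(y))&\text{if $j$ is served.}\end{cases}$$

Let $\Delta(j',j)$ be the expected change of $\Phi_j$ when $j'$ is chosen in step 1(a).

**Lemma 3.** *For pending clients $j$ and $j'$, not necessarily distinct, $\Delta(j',j)+\Delta(j,j')\le0$.*

*Proof.* Let $X=T_j\cap T_{j'}$, $Y=T_j\setminus X$ and $Y'=T_{j'}\setminus X$. Let $x$ and $u$ be the masses of $X$ and $Y$, so that $m_j=u+x$. Define

$$\Gamma=(1-x)V_j(X)+x\big(V_j(Y)+B_j\big),\qquad \Gamma'=(1-x)V_{j'}(X)+x\big(V_{j'}(Y')+B_{j'}\big).$$

We show that $\Delta(j',j)\le\Gamma'-\Gamma$. The lemma follows by exchanging $j$ and $j'$. Suppose that $j'$ is chosen. There are two kinds of outcome.

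*A piece $q\in X$ is drawn.* Then $j$ becomes served. Give each $p\in Y$ an independent exponential clock of rate $\mu_p$. Each $y_s$ is at least the live mass at $s$. Hence $R(y)$ can be coupled to contain the locations of all pieces whose clocks ring by time $1$. It also contains the location of $q$.

Piece $p$ rings first, and by time $1$, with probability $\mu_p\psi(u)\le\mu_p$. No clock rings by time $1$ with probability $e^{-u}$. So the new potential is at most $V_j(Y)+e^{-u}d(j,q)$. These outcomes contribute at most

$$xV_j(Y)+e^{-u}V_j(X)\tag{2}$$

to its expectation.

*No piece of $X$ is drawn.* This has probability $1-x$, and $j$ remains unserved. If $W^+$ is the new set of winners, the new potential is at most

$$a(u)V_j(Y)+B_j+x\,d(j,W^+).$$

For each $p\in X$ we have $d(j,W^+)\le d(j,p)+d(p,j')+d(j',W^+)$. Multiplying by $\mu_p$ and summing gives

$$x\,d(j,W^+)\le V_j(X)+V_{j'}(X)+x\,d(j',W^+).$$

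Each $q\in Y'$ is drawn with probability $\mu_q$, and nothing is drawn with probability $1-m_{j'}$. So the expectation of $d(j',W^+)$, restricted to these outcomes, is at most $V_{j'}(Y')+B_{j'}$. These outcomes therefore contribute at most

$$(1-x)\big(a(u)V_j(Y)+B_j+V_j(X)\big)+\Gamma'.\tag{3}$$

Add (2) and (3), and subtract the old potential. After adding $\Gamma-\Gamma'$, the terms in $B_j$ cancel:

$$\Delta(j',j)+\Gamma-\Gamma'\le\big[e^{-u}+2(1-x)-a(u+x)\big]V_j(X)+\big[2x+(1-x)a(u)-a(u+x)\big]V_j(Y).$$

The first bracket equals $e^{-u}(1-e^{-x})-2x$. The second equals $e^{-u}(1-x-e^{-x})$. Both are nonpositive. ∎

*Proof of Theorem 2.* Consider one iteration. For a served client, $\Phi_j$ does not increase in expectation, by Lemma 1 applied to $A\mapsto d(j,A\cup W)$. For an unserved client without live pieces, $\Phi_j=d(j,W)$ cannot increase. For the set $J$ of pending clients, the total expected change is $|J|^{-1}\sum_{j,j'\in J}\Delta(j',j)$, which is nonpositive by Lemma 3.

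Thus $\sum_j\Phi_j$ is a supermartingale, and it starts at $a(1)L(z)=\gamma L(z)$. When step 1 ends, each $\Phi_j$ is at least the conditional expectation of $d(j,S)$. ∎

The ratios below $2$ now known for $k$-median cannot be obtained by a rounding of this kind.

**Proposition 1.** *Theorem 2 is false if $2+1/e$ is replaced by a constant smaller than $2$.*

The proof is in Appendix A.1.

## 5 Proposed methods

### 5.1 Local search

The heuristic of [20] swaps one center at a time while $\mathrm{cost}+\mathrm{pen}$ decreases. The penalty does not worsen its locality gap, however the groups overlap.

**Theorem 3.** *Every single-swap local optimum is a $(5,25/6)$-approximation. The locality gap of the relaxed problem is exactly $5$.*

The proof is in Appendix A.2.

### 5.2 Relaxation and rounding

Our main results are the following. Both algorithms are randomized, and run in time $n^{O(1/\varepsilon^3)}$ times a polynomial in the input size.

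**Theorem 4.** *For every $\varepsilon>0$, the relaxed problem has a $(2+1/e+\varepsilon,\ \rho+\varepsilon)$-approximation.*

**Theorem 5.** *Let $f$ be a monotone submodular function on $\mathcal F$ with $f(\emptyset)=0$, given by a value oracle. For every $\varepsilon>0$ one can find $k$ facilities $S$ such that, for every set $O$ of $k$ facilities,*

$$f(S)-\mathrm{cost}(S)\ge(1-1/e-\varepsilon)f(O)-(2+1/e+\varepsilon)\,\mathrm{cost}(O).$$

The factor $1-1/e$ is optimal by the coverage gap. One choice of $f$ is $\lambda\sum_i\min\{|S\cap F_i|,r_i\}$, which rewards each required seat that is filled.

We derive both theorems from one lemma. Let $h$ be a nonnegative, nonincreasing, supermodular function with a value oracle. A positive nonincreasing set function $H$ is a *benchmark* for $h$ if it satisfies two conditions.

- **(A)** For every set $O$, $\sum_{s\in O}\big(H(O-s)-H(O)\big)\le2H(O)$.
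- **(B)** Given $\varepsilon>0$ and a nonempty polytope $\mathcal P\subseteq[0,1]^{\mathcal F}$, described by a linear program with auxiliary variables, one can sample in polynomial time a point $y\in\mathcal P$ such that $\mathbb E\,\bar h(y)\le(1+\varepsilon)H(O)$ whenever $\mathbf 1_O\in\mathcal P$.

**Lemma 4.** *Let $H$ be a benchmark for $h$, and put $Z(O)=\gamma\,\mathrm{cost}(O)+H(O)$. Within the time above one can find $k$ facilities $S$ with*

$$\mathrm{cost}(S)+h(S)\le(1+O(\varepsilon))\min_{|O|=k}Z(O).$$

We prove the lemma in Section 5.3.

*Proof of Theorem 4.* Take $h=\mathrm{pen}$ and $H=\rho\cdot\mathrm{pen}$. Condition (A) holds because $b\big(\frac1b-\frac1{b+1}\big)=\frac1{b+1}$ for a group with $b\ge1$ centers.

For (B), let $\varphi$ be the piecewise-linear interpolation of $1/(b+1)$ at the nonnegative integers. It is convex, so minimizing $\sum_iw_i\varphi(y(F_i))$ over $\mathcal P$ is a linear program. Its value is at most $\mathrm{pen}(O)$ whenever $\mathbf 1_O\in\mathcal P$. Moreover,

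$$\mathbb E\frac1{|R(y)\cap F_i|+1}=\int_0^1\prod_{s\in F_i}(1-vy_s)\,dv\le\psi(y(F_i)).$$

For $b=0,1,2,3$, the values of $(b+1)\psi(b)$ are $1$, $1.264\ldots$, $\rho=1.296\ldots$ and $1.266\ldots$. For $b\ge4$ they are below $5/4$. Since $\psi$ is convex, $\psi\le\rho\varphi$ everywhere. This proves (B), and Lemma 4 applies. ∎

*Proof of Theorem 5.* Fix $O$ maximizing the right side. We generate several candidates and return the best. One candidate is a $(2+\varepsilon)$-approximate $k$-median solution [11], which suffices if $f(O)=0$.

Otherwise, guess $K$ with $f(O)/(1+\varepsilon)\le K\le f(O)$. Polynomially many guesses suffice, because $f(O)$ is within a factor $k$ of the value of some singleton. The function $f_K=\min\{f,K\}$ is monotone and submodular. Take

$$h=K-f_K,\qquad H=K-(1-1/e)f_K\ \ge\ K/e .$$

The sum in (A) is at most $(1-1/e)K\le2K/e$, so (A) holds.

For (B), run continuous greedy [8] on the down-closure of $\mathcal P$, and take a point $y\in\mathcal P$ that dominates its output. This gives $\mathbb E\,\bar f_K(y)\ge(1-1/e-\varepsilon/e)f_K(O')$ whenever $\mathbf 1_{O'}\in\mathcal P$, which implies (B).

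Since $H(O)=K/e$, Lemma 4 yields

$$\mathrm{cost}(S)+K-f(S)\le(1+O(\varepsilon))\big(\gamma\,\mathrm{cost}(O)+K/e\big).$$

Rearranging and rescaling $\varepsilon$ finishes the proof. ∎

### 5.3 Opening exactly $k$ centers

We now prove Lemma 4. The case $k=1$ is solved by enumeration, so assume $k\ge2$ and $\varepsilon\le1/100$. Fix a minimizer $O$, and write $Z=Z(O)>0$.

The algorithm runs both procedures below, for all values of their guesses. It discards outputs with more than $k$ facilities, pads the others to size $k$, and returns the best. Padding does not increase $\mathrm{cost}+h$.

It suffices to find one guess whose output has at most $k$ facilities with constant probability and, conditioned on this, has expected value $(1+O(\varepsilon))Z$. Values are nonnegative, so Markov's inequality and $O(n/\varepsilon)$ repetitions then give the lemma.

Let $M$ be the largest size of a set $P\subsetneq O$ with

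$$\mathrm{cost}(O\setminus P)\le\mathrm{cost}(O)+Z,$$

and let $M_0=\lceil\varepsilon^{-3}\rceil$. If $M$ is large, we can reserve enough centers to absorb the fluctuations of the rounding. If $M$ is small, most optimal clusters are well separated and can be located directly.

**The case $M\ge M_0$.** Fix such a set $P$ of size $M$, and let $D=\lceil\varepsilon M\rceil\le2\varepsilon M$. We first show that $D$ elements of $P$ can be deleted from $O$ cheaply, one at a time.

Let $O'$ be the current set. It contains at least $M/2$ elements of $P$. By supermodularity,

$$\sum_{s\in P\cap O'}\big(\mathrm{cost}(O'-s)-\mathrm{cost}(O')\big)\le\mathrm{cost}(O\setminus P)-\mathrm{cost}(O')\le Z\le Z(O').$$

Together with (A), this shows that some deletion multiplies $Z(O')$ by at most $1+2(\gamma+2)/M\le1+9/M$. We end with a set $O'$ of size $k-D$ such that $Z(O')\le e^{18\varepsilon}Z$.

The procedure guesses $D$ and a budget $\Lambda$ between $\mathrm{cost}(O')$ and $(1+\varepsilon)\,\mathrm{cost}(O')$. The budget is zero or one of polynomially many powers of $1+\varepsilon$. The procedure applies (B) to the fractional solutions with $y(\mathcal F)\le k-D$ and $L(z)\le\Lambda$, and rounds the result by Theorem 2. Then

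$$\mathbb E[\mathrm{cost}(S)+h(S)]\le\gamma\Lambda+(1+\varepsilon)H(O')\le e^{19\varepsilon}Z.\tag{4}$$

It remains to bound $\Pr[|S|>k]$. Condition on $(y,z)$. We still have $\mathbb E\,\mathrm{cost}(S)\le\gamma\Lambda\le2Z$. Partition the facilities into $k$ cells according to their nearest center in $O$. Let $P_S\subsetneq O$ be the set of centers whose cells $S$ misses, and let $\nu=|P_S|$.

Suppose $s\in S$ is nearest to client $j$. The center of the cell of $s$ lies outside $P_S$, and its distance from $j$ is at most $2d(j,S)+d(j,O)$. So deleting $P_S$ from $O$ adds at most $2\,\mathrm{cost}(S)$ to the cost.

Delete the elements of $P_S$ in random order. By supermodularity, the expected increments are nondecreasing. Hence, if $\nu>M$, some $M+1$ of these elements can be deleted at an added cost of at most $2\,\mathrm{cost}(S)(M+1)/\nu$. By the maximality of $M$, this quantity exceeds $Z$. In all cases, therefore,

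$$\nu\le(M+1)\big(1+2\,\mathrm{cost}(S)/Z\big),$$

and so $\mathbb E\nu\le10M$. Lemma 2 and Chebyshev's inequality give

$$\Pr[|S|>k]\le40M/D^2\le40\varepsilon .$$

Conditioning on $|S|\le k$ thus multiplies the bound (4) by at most $1/(1-40\varepsilon)$.

**The case $M<M_0$.** Assign each client to a nearest center of $O$. For $o\in O$, let $n_o$ be its number of clients, and let $L_o=d(o,O-o)$. Call $o$ *light* if $n_oL_o\le Z/M_0$.

There are fewer than $2M_0$ light centers. To see this, two-color a minimum spanning tree of $O$. Every $o$ has a tree neighbor at distance $L_o$. If $M_0$ light centers had the same color, deleting them would add at most $Z$ to the cost, contradicting $M<M_0$.

Compute $k$ facilities $Q_0$ with $\mathrm{cost}(Q_0)\le6\,\mathrm{cost}(O)$, using [2]. By the triangle inequality,

$$\sum_{o\in O}n_o\,d(o,Q_0)\le7\,\mathrm{cost}(O)\le3Z.$$

Call $o$ *anchored* if it is not light and $d(o,Q_0)\le L_o/12$. Every other non-light center contributes more than $Z/(12M_0)$ to this sum. So the set $O_0$ of unanchored centers has at most $38M_0$ elements.

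For anchored $o$, let its *anchor* $q(o)$ be a nearest point of $Q_0$. For $o\in O_0$, put $q(o)=o$. For distinct $o,o'$ we have $d(q(o),q(o'))\ge\frac56d(o,o')$. Anchored centers have $L_o>0$, so $q$ is injective. The anchors therefore make up all but $|O_0|$ points of $Q_0$. The procedure guesses $O_0$ and the set of anchors, among $n^{O(M_0)}$ possibilities.

Let $Q=q(O)$ and $\ell_q=d(q,Q-q)$. For an anchor $q$, let $G_q$ be the set of facilities within distance $\ell_q/10$ of $q$. For $q\in O_0$, let $G_q=\{q\}$. These $k$ sets are disjoint. Moreover $o\in G_{q(o)}$ for every $o$, since $\ell_{q(o)}\ge\frac56L_o$.

Assign each client to a nearest point of $Q$. For $s\in G_q$, let $c_s$ be the total distance from $s$ to the clients assigned to $q$. Any set $S$ with one facility in each $G_q$ satisfies $\mathrm{cost}(S)\le c(S):=\sum_{s\in S}c_s$.

Conversely, let $j$ be assigned to $q$, and let $q'\ne q$. Then $\ell_q,\ell_{q'}\le d(q,q')\le2d(j,q')$. So all of $G_q$ is within distance $\frac65d(j,q')$ of $j$, and all of $G_{q'}$ is at distance at least $\frac45d(j,q')$. Hence $c(O)\le\frac32\mathrm{cost}(O)$.

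Guess $\Lambda$ between $c(O)$ and $(1+\varepsilon)c(O)$. Apply (B) to the vectors $y$ supported on $\bigcup_qG_q$ that satisfy $y(G_q)=1$ for all $q$ and $\sum_sc_sy_s\le\Lambda$. For each $q$, hold one lottery whose stakes are the restriction of $y$ to $G_q$. Exactly $k$ facilities open, and Lemma 1 gives

$$\mathbb E[\mathrm{cost}(S)+h(S)]\le\Lambda+(1+\varepsilon)H(O)\le(1+\varepsilon)Z .$$

This completes the proof of Lemma 4. ∎

## 6 Conclusion

The relaxed objective of [20] can be approximated within $2+1/e+\varepsilon$ for any system of overlapping groups, with the best possible factor on its diversity term. The same cost factor holds for submodular diversity rewards.

Two gaps remain. The best ratio for a rounding with properties 1 and 2 of Theorem 2 lies between $2$ and $2+1/e$. The best cost factor for the relaxed problem lies between $1+2/e$ and $2+1/e$. By Proposition 1, rounding the standard linear program to a factor below $2$ would require giving up one of those two properties.

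## A Proofs

### A.1 Proof of Proposition 1

Take a star with $N$ edges of length $1$, a facility at every vertex, and a client at every leaf. Put $y=\delta$ at the hub and $y=1-\delta$ at each leaf. The fractional cost is $N\delta$.

Let $X$ be the number of closed leaves, and let $I$ indicate that the hub is open. Then $\mathrm{cost}(S)\ge2X-XI$. Properties 1 and 2 give $\mathbb EX=N\delta$, $\mathrm{Var}\,X\le N\delta$ and $\mathrm{Var}\,I\le\delta$. By the Cauchy–Schwarz inequality, $\mathbb E[XI]\le N\delta^2+\delta\sqrt N$. The ratio is therefore at least $2-\delta-1/\sqrt N$. ∎

### A.2 Proof of Theorem 3

We use the test swaps of [2, 13]. Let $S$ be a local optimum, and let $O$ be any set of $k$ facilities. Map each $o\in O$ to a nearest center $\eta(o)\in S$, with $\eta(o)=o$ if $o\in S$. The *degree* of a center is its number of preimages.

Pair each $o\in O\setminus S$ with $\eta(o)$ if that center has degree one. Otherwise pair it with a center of degree zero, using each such center at most twice. This is possible because the number of centers of degree zero is $\sum_{s:\deg s\ge2}(\deg s-1)$. All centers used lie in $S\setminus O$.

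**Cost.** Let $o_j$ be a nearest center to $j$ in $O$. When $s$ is swapped for $o$, send the clients with $o_j=o$ to $o$. Send every other client $j$ of $s$ to $\eta(o_j)\ne s$, which adds at most $2d(j,O)$. Summed over all pairs, the change in cost is at most

$$\sum_{j:\,o_j\notin S}\big(d(j,O)-d(j,S)\big)+4\,\mathrm{cost}(O)\le5\,\mathrm{cost}(O)-\mathrm{cost}(S).$$

The inequality holds because $d(j,S)\le d(j,O)$ whenever $o_j\in S$.

**Penalty.** Fix a group. Let it contain $a$ centers of $S$, $b$ centers of $O$, and $c$ centers of $S\cap O$. By convexity, the effect of a swap on $1/(a+1)$ is at most the effect of the removal alone plus that of the insertion alone. For $a\ge1$, the total change over all pairs is at most

$$\frac{2(a-c)}{a(a+1)}-\frac{b-c}{(a+1)(a+2)}\le\frac2{a+1}-\frac b{(a+1)(a+2)}.$$

Adding $1/(a+1)$ to the right side and multiplying by $b+1$ gives

$$\frac{(b+1)(3a+6-b)}{(a+1)(a+2)}\le\frac{(3a+7)^2}{4(a+1)(a+2)}\le\frac{25}6 .$$

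For $a=0$, the total change is $-b/2$, and $(b+1)(1-b/2)\le9/8$. So the total change in penalty is at most $\frac{25}6\mathrm{pen}(O)-\mathrm{pen}(S)$.

No swap improves $S$, so the two totals have a nonnegative sum. This proves the upper bound.

For the lower bound, take the $k$-median instances of [2] whose single-swap locality gap tends to $5$. Add the single group $F_1=\mathcal F$ with weight tending to zero. The penalty is constant, so the local optima do not change. ∎
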